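# Three Halves of a Riesz Energy: When Does a Source Become Visible?

Claude

*Autonomous unpublished manuscript*

## Abstract

At what sample size does a Gaussian source first become visible in a mixture observed in several environments? Bi et al. (2026) showed that the Riesz energy $E_j$ of its variance signature governs accurate recovery. Their bounds leave open how much can be learned when $n$ is comparable to $E_j$. We determine this exactly for three environments, with known whitening and known lattice or random signatures. As $d\to\infty$, the best squared overlap with an interior source converges to
$$\Big(1-\frac{3E_j}{2n}\Big)_+^{2/3}.$$
There is therefore a sharp threshold at $n_c=\frac32E_j$, an explicit multiple of $d\log d$. Below it, the smallest subspace that captures a nonvanishing share of the source has dimension $d^{1-n/n_c+o(1)}$. The impossibility result covers all estimators. One inversion of a pencil with matrix coefficients comes arbitrarily close to it, so there is no computational gap. The constants $3/2$ and $2/3$ are $\beta$ and $1/\beta$ for $\beta=2-1/D$, where $D=2$ is the dimension of signature space.

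## 1 Introduction

Gaussian sources can be separated when their variances change across $K$ environments (Pham & Cardoso, 2001). Bi et al. (2026) describe the difficulty of this problem through the signatures $\mathbf p_a\in\mathbb R^K$, which list the variances of the $d$ sources. Put
$$S_{aj}=\frac1K\sum_k\frac{(\mathbf p_a(k)-\mathbf p_j(k))^2}{\mathbf p_a(k)\mathbf p_j(k)},\qquad E_j=\sum_{a\ne j}S_{aj}^{-1}.$$
They bound the squared-angle risk for source $j$ below by $cE_j/(n+E_j)$, with a small constant $c$. They attain the order $E_j/n$ above a separation threshold. For three environments and well-spread signatures, $E_j\asymp d\log d$, and that threshold has order $d^2$.

**This paper.** We ask what happens when the risk is of order one. The expression $E_j/(n+E_j)$ suggests that a source fades gradually as $n$ decreases. The first-order error $E_j/n$ suggests that it disappears at $n=E_j$. With three environments it disappears at $n=\frac32E_j$.

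Here is a heuristic explanation. Errors made in removing the distant sources add noise to the task of separating the nearer ones. Suppose that the shells removed so far carry energy $nt$, and that the noise variance has grown by a factor $\tau(t)$. The next shell changes $\tau$ and the squared overlap $\omega$ according to
$$\tau'=\beta\tau^2,\qquad(\log\omega)'=-\tau,\qquad\beta=2-1/D,\qquad D=K-1.\tag{1}$$
With $\tau(0)=\omega(0)=1$, this gives $\omega=(1-\beta t)^{1/\beta}$. We prove that this value is attainable and optimal.

**Contributions.**

1. **A bound for every estimator (Section 3.1).** Rotation equivariance forces a series of terms into the second moment of any estimator. The series diverges at the threshold (Theorem 1).
2. **Attainment (Section 3.2).** A pencil that treats the scales in separate layers matches the bound up to any fixed $\varepsilon$, in time $O_\varepsilon(nd^2)$ (Theorem 2).
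3. **The three-environment threshold (Section 4).** We obtain the limiting minimax risk and the constant in front of $d\log d$. Below the threshold we find the best share of the source that a subspace of a given dimension can capture (Corollary 2).

**Relation to prior work.** The closest work is Bi et al. (2026); Table 1 compares the results. At fixed $d$, the first-order error is classical (Flury, 1986). Sharp transitions are known for a spike in one matrix (Baik et al., 2005; Paul, 2007; Benaych-Georges & Nadakuditi, 2011) and for low-rank signals in several matrices (Yang et al., 2026). Here the matrices have full rank, the source lies inside their joint spectrum, and all scales between $d^{-1/2}$ and $1$ contribute equally.

Several tools are borrowed. The impossibility proof uses higher derivatives of the likelihood (Bhattacharyya, 1946). They are indexed by paths, as in low-degree arguments (Hopkins & Steurer, 2017; Sohn & Wein, 2025), although we do not restrict the estimator's degree. They obey the identities of noncommutative divided differences (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014). The estimator combines Clifford pencils (Loring, 2015) with linearisation (Haagerup & Thorbjørnsen, 2005). Its analysis adapts the resolvent flow of von Soosten & Warzel (2019). The first equation in (1) has the form of a one-loop renormalisation flow (Polyakov, 1975).

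**Table 1.** Minimax risk for an interior source, $K=3$, lattice signatures.

| Sample size | Bi et al. (2026) | This paper, as $d\to\infty$ |
|---|---|---|
| $n\le\frac32E_j$ | at least a small constant | $1$ |
| $n\sim E_j/\lambda$, $0<\lambda<\frac23$ | at least $c\lambda$; no matching upper bound | $1-(1-\frac32\lambda)^{2/3}$ |

## 2 Setting and local geometry

**Model.** Fix $K\ge2$ and $B$, and let $D=K-1$. Environment $k$ provides $n/K$ independent observations $x=Qs$, with $s\sim N(0,\Lambda_k)$ and $\Lambda_k=\operatorname{diag}(\mathbf p_a(k))_{a\le d}$. Their sample covariance is $\hat\Sigma_k$. The matrix $Q\in\mathrm O(d)$ is unknown and has columns $q_a$. The signatures are known, lie in $[1/B,B]^K$, and satisfy $\sum_k\mathbf p_a(k)=K$.

**Loss.** Let $\hat\Pi$ range over possibly randomised estimators that are orthogonal projectors of rank $m$. Define
$$\omega_j(m)=\sup_{\hat\Pi}\inf_Q\mathbb E\|\hat\Pi q_j\|^2.$$
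Then $1-\omega_j(1)$ is the minimax squared sine for a labelled estimate of $q_j$. For $\hat Q\in\mathrm O(d)$ we also use the closest-direction loss $\rho_j(\hat Q)=1-\max_a\langle\hat q_a,q_j\rangle^2$.

**Signatures.** Choose an orthonormal basis $\upsilon_1,\dots,\upsilon_D$ of $\mathbf p_j^\perp$. The vector $\mathbf p_a/\mathbf p_j-\mathbf 1$ lies in this space, so there are coordinates $y_a\in\mathbb R^D$ with
$$\mathbf p_a(k)=\mathbf p_j(k)\Big(1+\sqrt K\sum_\mu\upsilon_\mu(k)y_a(\mu)\Big).\tag{2}$$
We have $y_j=0$, $S_{aj}=|y_a|^2(1+O(|y_a|))$, and $B^{-2}S_{aj}\le|y_a|^2\le B^2S_{aj}$.

**Definition 1 (Marginal signatures).** A sequence of configurations is *marginal at $j$* if there are constants $C_0,\kappa>0$ such that:

- (M1) $\#\{a\ne j:|y_a|\le r\}\le C_0dr^2$ for all $r\ge0$;
- (M2) for every $\sigma\in(0,1]$,
$$\frac1{d\log d}\sum_{|y_a|\ge d^{-\sigma/2}}\frac{y_ay_a^\top}{|y_a|^4}\longrightarrow\frac{\kappa\sigma}DI_D.$$

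Thus the energy is spread evenly over scales and directions. Summing (M1) over dyadic shells gives
$$\sum_{r\le|y_a|\le r'}|y_a|^{-2}\le Cd\,\big(1+\log(r'/r)\big).\tag{3}$$
A window with $r'/r=d^{o(1)}$ therefore carries energy $o(d\log d)$, and $E_j\sim\kappa d\log d$. By monotonicity, the convergence in (M2) is uniform in $\sigma$.

**Regime.** Unless stated otherwise, the signatures are marginal at $j$, $d\to\infty$, and
$$E_j/n\to\lambda\in(0,\infty),\qquad m=d^{1-\sigma+o(1)},\quad\sigma\in(0,1].$$
In particular $d/n\to0$. A single direction corresponds to $\sigma=1$. Throughout, $\beta=2-1/D$.

## 3 The overlap law

### 3.1 A bound for every estimator

**Theorem 1 (Impossibility).** We have $\limsup\omega_j(m)\le(1-\beta\sigma\lambda)_+^{1/\beta}$. Moreover, every sequence of estimators $\hat Q\in\mathrm O(d)$ satisfies
$$\liminf\ \sup_Q\mathbb E\rho_j(\hat Q)\ge1-(1-\beta\lambda)_+^{1/\beta}.$$

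The proof (Appendix A) expands the estimator along paths of sources that start at $j$. Paths with one edge give a Cramér–Rao bound. A distant source in direction $u$ can be appended to a path, with weight $1$, or inserted into one of its edges, with weight $2I-uu^\top$. The average of the second weight is $\beta I$. Paths with $l$ edges therefore produce the $l$-th term of
$$\sum_{l\ge0}\frac{t^l}{l!}\prod_{i=0}^{l-1}(1+\beta i)=(1-\beta t)^{-1/\beta}.\tag{4}$$
This series diverges when $\beta t\ge1$.

### 3.2 Attainment by a layered pencil

A *pencil* is an affine matrix function $\Gamma(y)=M+\Gamma[y]$ on $\mathbb R^D$, with linear part $\Gamma[y]=\sum_\mu y(\mu)\Gamma_\mu$. Fix real skew-symmetric matrices $J_\mu$ of size $N_0$ such that $J[y]^2=-|y|^2I$. Clifford algebras supply them; for $D\le3$, multiplication by quaternion units on $\mathbb R^4$ suffices. Fix also a unit vector $\mathsf e\in\mathbb R^{N_0}$.

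Let $\Gamma$ have size $N$. Put $V\xi=\mathsf e\otimes\xi$, and let $J[y]$ act on the first factor of $\mathbb R^{N_0}\otimes\mathbb R^N$. *Adding a layer at radius $r$* produces the following pencil on $\mathbb R^N\oplus(\mathbb R^{N_0}\otimes\mathbb R^N)^2$, where $\xi=\xi_1+V^\top\xi_2$:
$$\tilde\Gamma(y)\begin{pmatrix}\xi_1\\\xi_2\\\xi_3\end{pmatrix}=\begin{pmatrix}M\xi-rV^\top\xi_3+\Gamma[y]\xi_1\\(r+J[y])\xi_2-rV\xi\\V(M\xi-rV^\top\xi_3)+V\Gamma[y]V^\top\xi_2+(r+J[y])\xi_3\end{pmatrix}.\tag{5}$$
Define isometries $\iota\xi=(0,V\xi,0)$ and $\iota'\xi=(0,0,V\xi)$.

Formula (5) linearises the substitution $Y\mapsto PYP+(1-P)Y(1-P)$, where $P$ is a soft projector onto the sources with $|y_a|\lesssim r$. It removes the part of the near–far noise that cannot be mistaken for a rotation.

**Algorithm 1 (Layered pencil for source $j$, with $L$ layers).**

1. Set $\eta=\sqrt m\,(nd)^{-1/4}$, $r_1=\eta\log d$ and $r_l=r_1^{1-(l-1)/L}$.
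2. Start from $\Gamma^0(y)=\eta+J[y]$ and $f^{\rm out}=f^{\rm in}=\mathsf e$.
3. For $l=1,\dots,L$, add a layer at radius $r_l$ to obtain $\Gamma^l$, and update $f^{\rm out}\leftarrow\iota f^{\rm out}$ and $f^{\rm in}\leftarrow\iota'f^{\rm in}$. Write $\Gamma(y)=M+\Gamma[y]$ for $\Gamma^L(y)$.
4. Compute
$$c_k=\frac{\sqrt K}{\mathbf p_j(k)}\sum_\mu\upsilon_\mu(k)\Gamma_\mu,\qquad h_k=\frac1n\sum_{a\ne j}\mathbf p_a(k)\Gamma(y_a)^{-1},\qquad\tilde c_k=c_k(I-h_kc_k)^{-1}.$$
5. With $M_*=M-\frac1K\sum_k\mathbf p_j(k)c_k$, form
$$\hat H=M_*\otimes I_d+\frac1K\sum_k\tilde c_k\otimes\hat\Sigma_k,\qquad\hat F=\eta\,(f^{\rm out}\otimes I_d)^\top\hat H^{-1}(f^{\rm in}\otimes I_d).$$
6. Return the projector $\hat\Pi$ onto the top $m$ left singular vectors of $\hat F$. If an inverse does not exist, return any projector of rank $m$.

Replacing $c_k$ by $\tilde c_k$ cancels the bias caused by inverting a noisy matrix. The sample is not split.

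**Theorem 2 (Attainment).** Let $\beta\sigma\lambda<1$ and $\varepsilon>0$. There is $L$, depending only on $(K,\sigma\lambda,\varepsilon)$, such that Algorithm 1 satisfies
$$\|\hat\Pi q_j\|^2\ge(1-\beta\sigma\lambda)^{1/\beta}-\varepsilon$$
with probability tending to one, uniformly in $Q$. It uses $O_{K,L}(nd^2)$ arithmetic operations and one singular value decomposition of size $d$.

**Corollary 1 (Overlap law).** We have $\omega_j(m)\to(1-\beta\sigma\lambda)_+^{1/\beta}$. For labelled estimators and for estimators in $\mathrm O(d)$, the minimax risk converges to $1-(1-\beta\lambda)_+^{1/\beta}$.

For the last claim, complete the estimated direction to an orthonormal basis. At $D=1$ the overlap is $(1-\lambda)_+$, the curve familiar from spiked Wigner matrices.

## 4 The three-environment threshold

Marginal configurations exist for every $D$: take radii proportional to $\sqrt{a/d}$ and cycle through the coordinate axes. In the plane they arise from ordinary designs.

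**Proposition 1 (Planar signatures).** Let $K=3$, and let $\mathbf p$ be an interior point of a convex body $\Omega$ of admissible signatures. Consider either of two designs.

- (a) The signatures are the points in $\Omega$ of a rescaled planar lattice, $\mathbf p_j\to\mathbf p$, and $\varrho=1/\operatorname{area}(\Omega)$.
- (b) We have $\mathbf p_j=\mathbf p$, and the other signatures are i.i.d. with a bounded density $\varrho$ on $\Omega$ that is continuous and positive at $\mathbf p$.

Then Corollary 1 applies, and $E_j\sim\kappa d\log d$ with
$$\kappa=3\sqrt3\,\pi\,\varrho(\mathbf p)\,\frac{\mathbf p(1)\mathbf p(2)\mathbf p(3)}{\|\mathbf p\|}.$$
In (b), the limits hold in probability over the signatures.

**Corollary 2 (Sharp threshold).** In either design, put $n_c=\frac32\kappa d\log d$ and let $n/n_c\to\alpha\in(0,\infty)$. Then
$$\omega_j(1)\to(1-1/\alpha)_+^{2/3},\qquad\omega_j\big(d^{1-\sigma+o(1)}\big)\to(1-\sigma/\alpha)_+^{2/3}.$$

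For $\alpha<1$, a subspace of dimension $d^\theta$ can therefore capture a nonvanishing share of $q_j$ if and only if $\theta>1-\alpha$. At the centre of the three-environment lattice of Bi et al. (2026), $\varrho=4/\sqrt3$, so $n_c=6\sqrt3\,\pi\,d\log d$.

Other configurations also have a phase of zero overlap.

**Proposition 2 (Without isotropy).**

- (a) Assume only (M1), $E_j\asymp d\log d$ and $E_j/n\to\lambda\in(0,\infty)$. Then every limit point of $\omega_j(1)$ lies between $(1-2\lambda)_+^{1/2}$ and $(1-\lambda)_+$.
- (b) For any configurations with $n\min_{a\ne j}S_{aj}\to\infty$, we have $\omega_j(1)\le(1-E_j/(B^6n))_++o(1)$.

Part (a) covers every well-spread configuration with $K=3$, in the sense of Bi et al. (2026). For well-spread signatures with $K\ge4$, part (b) shows that the overlap vanishes when $n$ is a sufficiently small multiple of $d$.

## 5 Discussion

**The first-order prediction.** With three environments the limiting risk is $\lambda+\lambda^2/4+O(\lambda^3)$. The diagnostic $E_j/n$ is thus accurate when it is small. It is too optimistic near the threshold: when it predicts a loss of $2/3$, the minimax loss is already $1$.

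> **Open problem.** What is the overlap curve for well-spread signatures with $K\ge4$? The energy then sits at distances of order one, so the separation of scales used here is unavailable.

**Limitations.** The estimator needs the whitening and the signatures. The impossibility result remains valid when the signatures are unknown, but we do not show that a blind estimator reaches the same threshold. The size of the pencil is exponential in $L$, although independent of $d$. The error terms in the proofs decay only logarithmically in $d$, and we report no simulations.

## Notation and reader's guide

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten norms. For tensors, $\|\cdot\|$ is the Euclidean norm. The map $\operatorname{Ad}(A):X\mapsto AXA^\top$ is identified with $A\otimes A$.

Appendix A proves Theorem 1. Appendix B derives Theorem 2 from a lemma on noisy pencils, which Appendix C proves. Appendix D proves the two propositions.

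## A Proof of Theorem 1

**Step 1: symmetrisation.** Rotate the data by an independent Haar matrix, apply the estimator, and rotate its output back. The new estimator is equivariant. Its expected overlap $\omega$ does not depend on $Q$ and is at least the original worst-case overlap. We may therefore take $Q=I$.

For a tuple $Y=(Y_\mu)$ of symmetric matrices, not necessarily commuting, consider Gaussian data with covariances
$$\Sigma_k(Y)=\mathbf p_j(k)\Big(I+\sqrt K\sum_\mu\upsilon_\mu(k)Y_\mu\Big).$$
By (2), the true model is $Y^0_\mu=\operatorname{diag}(y_a(\mu))_a$. The function $\mathcal M(Y)=\mathbb E_Y\hat\Pi$ is smooth near $Y^0$ and commutes with orthogonal conjugation.

Let $\mathcal A=\{a:\sqrt{m/d}\le|y_a|\le1/\log d\}$. A *path* of length $l$ is a sequence $\gamma=(a_0,\dots,a_l)$ of distinct elements of $\mathcal A\cup\{j\}$. For $w_1,\dots,w_l\in\mathbb R^D$, let $\partial_{\gamma,w}$ be the mixed derivative at $Y^0$ in the directions $w_i\otimes(e_{a_{i-1}}e_{a_i}^\top+e_{a_i}e_{a_{i-1}}^\top)$. Put
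$$\phi_\gamma(w_1,\dots,w_l)=\partial_{\gamma,w}\mathcal M_{a_0a_l},\qquad\pi_\gamma=n^{-l}\|\phi_\gamma\|^2.$$
In particular $\pi_{(j)}=\omega^2$. All paths below have length at most a fixed $l_*$.

**Step 2: Bessel's inequality.** Let $\mathcal L_Y$ be the likelihood ratio against $Y^0$, so that $\phi_\gamma(w)=\mathbb E[\hat\Pi_{a_0a_l}\partial_{\gamma,w}\mathcal L]$. With $\Delta_k=\Lambda_k^{-1/2}\Sigma_k(Y)\Lambda_k^{-1/2}-I$, Gaussian integration gives
$$\mathbb E\mathcal L_Y\mathcal L_{Y'}=\prod_k\det(I-\Delta_k\Delta_k')^{-n/(2K)}=\exp\Big(\frac n{2K}\sum_k\sum_{i\ge1}\frac{\operatorname{tr}(\Delta_k\Delta_k')^i}i\Big).$$
In every monomial of this expansion, each vertex has the same degree in $\Delta$ as in $\Delta'$. So for paths with given endpoints, the variables $\partial_{\gamma,w}\mathcal L$ are orthogonal unless the vertex sets agree.

If the vertex sets agree, the inner product is a polynomial in $n$ of degree at most $l$, with bounded coefficients for unit directions. Only the terms with $i=1$ contribute to $n^l$, and they require $\gamma=\gamma'$. For basis directions $\mu,\mu'$, an edge $ab$ contributes the factor
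$$n\sum_k\upsilon_\mu(k)\upsilon_{\mu'}(k)\frac{\mathbf p_j(k)^2}{\mathbf p_a(k)\mathbf p_b(k)}=n(\delta_{\mu\mu'}+o(1)).\tag{6}$$
The Gram matrix of the variables $n^{-l/2}\partial_{\gamma,w}\mathcal L$ thus has diagonal blocks of bounded size, each equal to $I+o(1)$ uniformly. Bessel's inequality gives $\sum_{\gamma:a\to b}\pi_\gamma\le(1+o(1))\mathbb E\hat\Pi_{ab}^2$. Summing over endpoints,
$$\sum_{\gamma\text{ from }j}\pi_\gamma\le(1+o(1))\,\omega,\qquad\sum_\gamma\pi_\gamma\le(1+o(1))\,m.\tag{7}$$

**Step 3: the edge identity.** If $(a,b)$ is the $i$-th edge of $\gamma$, then
$$\phi_\gamma(w_1,\dots,w_{i-1},y_b-y_a,w_{i+1},\dots,w_l)=(\phi_{\gamma\setminus a}-\phi_{\gamma\setminus b})(w_1,\dots,w_{i-1},w_{i+1},\dots,w_l).\tag{8}$$
To see this, put $A=e_ae_b^\top-e_be_a^\top$. By equivariance, the derivative of $\mathcal M$ at $Y$ in direction $[A,Y]$ equals $[A,\mathcal M(Y)]$. Differentiate this identity at $Y^0$ along the other $l-1$ edges, and take the entry $(a_0,a_l)$.

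The direction $[A,Y^0]=(y_b-y_a)\otimes(e_ae_b^\top+e_be_a^\top)$ yields the left side of (8). Since $Ae_a=-e_b$ and $Ae_b=e_a$, a preceding edge adds $-\phi_{\gamma\setminus a}$ to that side, and a following edge adds $\phi_{\gamma\setminus b}$. The other edges commute with $A$. If either adjacent edge is absent, the missing term comes from
$$[A,\mathcal M]_{a_0a_l}=\mathbf 1[a=a_0]\mathcal M_{ba_l}-\mathbf 1[b=a_l]\mathcal M_{a_0a}.$$

**Step 4: inserting the farthest vertex.** Define
$$\mathcal E(r)=\frac1n\sum_{a\in\mathcal A,\ |y_a|\le r}|y_a|^{-2},\qquad r(\gamma)=\max_{a\in\gamma}|y_a|.$$
By (M2) and (3), $\mathcal E(\infty)\to\sigma\lambda$. For $0\le t\le\mathcal E(\infty)$, let $\Phi_l(t)$ be the sum of $\pi_\gamma$ over paths of length $l$ from $j$ with $\mathcal E(r(\gamma))\le t$. We claim that, uniformly in $t$,
$$\Phi_l(t)\ge\big(1+\beta(l-1)\big)\int_0^t\Phi_{l-1}-o(1).\tag{9}$$

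Take a path $\gamma'$ of length $l-1$ from $j$, and a vertex $b\in\mathcal A$ with $|y_b|\ge r(\gamma')\log d$ and $\mathcal E(|y_b|)\le t$. Insert $b$ in position $i\in\{1,\dots,l\}$ to obtain $\gamma$. Different triples $(\gamma',b,i)$ give different paths, because $b$ is the unique farthest vertex. Put $u=y_b/|y_b|$ and $P_u=I-uu^\top$.

If $i=l$, (8) gives $\phi_\gamma(\dots,u)\approx-\phi_{\gamma'}/|y_b|$. If $i<l$, applying (8) to both edges at $b$ gives
$$\phi_\gamma(\dots,u,w,\dots)\approx-\frac{\phi_{\gamma'}(\dots,w,\dots)}{|y_b|},\qquad\phi_\gamma(\dots,P_uw,u,\dots)\approx-\frac{\phi_{\gamma'}(\dots,P_uw,\dots)}{|y_b|}.$$
The two left sides are orthogonal components of $\phi_\gamma$. In each relation, the error tensor has norm at most $\|\phi_\gamma\|/\log d+\|\phi_{\gamma\setminus a}\|/|y_b|$, where $a$ is the relevant neighbour of $b$.

Square these errors, multiply by $n^{-l}$, and sum over triples. By (7), the total is $o(1)$:

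- The first terms contribute $O(\log^{-2}d)$.
- If $a\ne j$, the second term contributes $\pi_{\gamma\setminus a}/(n|y_b|^2)$. The path $\gamma\setminus a$ starts at $j$ and determines $b$. By (M1), it arises from at most $2C_0d|y_b|^2$ choices of $a$ and its position. The sum is $O(d/n)$.
- If $a=j$, the path $\gamma\setminus j$ determines $\gamma$, and $n|y_b|^2\ge nm/d$. The sum is again $O(d/n)$.

The squared norm of the main terms is $|y_b|^{-2}\|\phi_{\gamma'}\|^2$ for $i=l$. For $i<l$ it is $|y_b|^{-2}\langle\phi_{\gamma'},(2I-uu^\top)\phi_{\gamma'}\rangle$, with the matrix acting on slot $i$. By (M2) and (3), uniformly in $\gamma'$ and $t$,
$$\frac1n\sum_b\frac{uu^\top}{|y_b|^2}=\big(t-\mathcal E(r(\gamma'))\big)_+\frac ID+o(1).$$
The main terms therefore sum to
$$\big(1+\beta(l-1)\big)\sum_{\gamma'}\pi_{\gamma'}\big(t-\mathcal E(r(\gamma'))\big)_++o(1).$$
The sum over $\gamma'$ equals $\int_0^t\Phi_{l-1}$, so Minkowski's inequality proves (9).

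**Step 5: conclusion.** Start from $\Phi_0=\omega^2$ and iterate (9). Then (7) gives
$$\omega^2\sum_{l\le l_*}\frac{(\sigma\lambda)^l}{l!}\prod_{i<l}(1+\beta i)\le\omega+o(1).$$
Let $d\to\infty$ and then $l_*\to\infty$. By (4), this proves the first claim.

**Step 6: orthogonal estimators.** Take $m=1$ and symmetrise $\hat Q$. Choose a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,\epsilon]$ and equals one on $[2\epsilon,1]$. Put
$$\hat W(q)=\sum_i\psi(\langle\hat q_i,q\rangle^2)\,\hat q_i\hat q_i^\top,$$
and repeat the proof with $\hat W(e_j)$ in place of $\hat\Pi$. Since $0\preceq\hat W\preceq I$, the first bound in (7) holds with $\omega=\mathbb E\hat W(e_j)_{jj}\ge1-\mathbb E\rho_j-2\epsilon$.

The function $\mathbb E_Y\hat W(q)$ is equivariant in $(Y,q)$ jointly. Hence (8) is unchanged for edges that avoid $j$. For the first edge $(j,b)$, the derivative in $q$ adds a term. Its effect is to replace $\phi_{\gamma\setminus j}$ by the corresponding coefficient of
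$$\hat W^\dagger=\sum_i\big(\psi(t_i)+2t_i\psi'(t_i)\big)\hat q_i\hat q_i^\top,\qquad t_i=\langle\hat q_i,e_j\rangle^2.$$
At most $1/\epsilon$ terms are nonzero, so $\|\hat W^\dagger\|_F^2\le C_\epsilon$. Applying Step 2 to $\hat W^\dagger$ bounds the third error sum of Step 4 by $O_\epsilon(d/n)$. Step 5 then applies. Let $\epsilon\to0$. $\square$

## B Proof of Theorem 2

The algorithm is equivariant, so take $Q=I$. We view $\hat H$ as a $d\times d$ array of $N\times N$ blocks. Constants may depend on $L$, except for $C_D$, which depends only on $D$. The choice of $\eta$ gives
$$\eta=d^{-\sigma/2+o(1)},\qquad n\eta^2\to\infty,\qquad d\eta^2+n\eta^4=o(m).\tag{10}$$
For a pencil $\Gamma$, write $\mathcal S=\sum_\mu\operatorname{Ad}(\Gamma_\mu)$.

**Lemma 1 (Inverse of a noisy pencil).** Let the size and linear part of $\Gamma$ be independent of $d$. Suppose that
$$\|\Gamma(y)^{-1}\|\le\frac C{|y|+\eta},\qquad\frac1n\sum_a\operatorname{Ad}(\Gamma(y_a)^{-1})\to\mathcal G,\tag{11}$$
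and that $\mathcal{GS}$ has spectral radius below one. Let $\hat H'$ be $\hat H$ without block row and column $j$. With probability tending to one, $G=\hat H^{-1}$ and $G'=\hat H'^{-1}$ exist. Moreover:

- (a) $\|G'\|_F^2=O_P(n)$ and $\|G'\|_4^4=O_P(n+d\eta^{-2})$.
- (b) If $f$ is fixed and $\eta\Gamma(0)^{-1}f\to\xi$, the vectors $v_a=\eta G_{aj}f$ satisfy, in probability,
$$v_j\to\xi,\qquad\sum_av_av_a^\top\to(1-\mathcal{GS})^{-1}(\xi\xi^\top).$$

**Step 1: inverting one layer.** Suppose that $\Gamma$ satisfies the first bound in (11), that $\|M\|=O(r)$, and that $r\ge\eta$. Put $J_r=r+J[y]$ and $P=r^2/(r^2+|y|^2)$. Then $\|J_r^{-1}\|=(r^2+|y|^2)^{-1/2}$ and $rV^\top J_r^{-1}V=PI$. Setting (5) equal to $(f_1,f_2,f_3)$ and eliminating gives
$$\begin{aligned}\xi_2&=J_r^{-1}(f_2+rV\xi),\qquad\xi_1=\xi-V^\top\xi_2,\\\xi_3&=J_r^{-1}\big(f_3-Vf_1+V\Gamma[y](\xi_1-V^\top\xi_2)\big),\\\Gamma(\vartheta y)\xi&=(1-P)f_1+(1-2P)\Gamma[y]V^\top J_r^{-1}f_2+rV^\top J_r^{-1}f_3,\end{aligned}$$
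where $\vartheta=P^2+(1-P)^2\in[\frac12,1]$. So $\tilde\Gamma$ also satisfies the first bound in (11).

For $|y|\le r$, we have $1-\vartheta=O(|y|^2/r^2)$, and the last right side is $V^\top f_3+O(|y|\|f\|/r)$. Hence
$$\tilde\Gamma(y)^{-1}=\iota\,\Gamma(y)^{-1}\iota'^\top+O(1/r).\tag{12}$$

The linear part of the new pencil is
$$\tilde\Gamma[y]=\Gamma[y]\oplus T[y],\qquad T[y]=\begin{pmatrix}J[y]&0\\V\Gamma[y]V^\top&J[y]\end{pmatrix}.\tag{13}$$
By induction it is a direct sum of $J[y]$ and triangular blocks of this form, and its inverse is $O(1/|y|)$. The constant term of $\tilde\Gamma$ is $O(r)$, so the resolvent identity gives
$$\tilde\Gamma(y)^{-1}=\tilde\Gamma[y]^{-1}+O(r/|y|^2).\tag{14}$$
Since $\Gamma^0$ satisfies the hypotheses, these statements hold at every layer.

**Step 2: the limiting map.** Let band $l$ consist of the sources with $r_l\log d\le|y_a|\le r_{l+1}/\log d$, where $r_{L+1}=1$. By (M2), each band has $n^{-1}\sum|y_a|^{-2}\to\delta:=\sigma\lambda/L$. By (M1), (3) and (10), the sources outside the bands contribute $o(1)$ to the sum in (11).

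It suffices to prove the theorem along a subsequence of every subsequence. We may thus assume that the distribution of $y_a/|y_a|$ in band $l$, weighted by $|y_a|^{-2}$, converges to a probability measure $\nu_l$. By (M2), $\int uu^\top d\nu_l=I/D$. Equations (12) and (14) now give (11) with $\mathcal G=\mathcal G_L$, where $\mathcal G_0=0$ and
$$\mathcal G_l=\operatorname{Ad}(\iota)\,\mathcal G_{l-1}\operatorname{Ad}(\iota'^\top)+\mathcal F_l,\qquad\mathcal F_l=\delta\int\operatorname{Ad}(\Gamma^l[u]^{-1})\,d\nu_l(u).$$

**Step 3: removing one band.** All these maps preserve positive semidefinite matrices, and inequalities between maps refer to that cone. Let $\mathcal S_l$ and $f_l^{\rm out}$ belong to $\Gamma^l$. Fix $\tau>0$ with $D\tau\delta\le\frac12$.

By (13), a product of $k$ factors $\Gamma^l[u]^{-1}\Gamma^l[w]$ with unit $u,w$ has norm at most $C(k+1)$. Hence $\mathcal R=\sum_k(\tau\mathcal F_l\mathcal S_l)^k$ converges. We claim that
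$$\mathcal S':=\tau\operatorname{Ad}(\iota'^\top)\,\mathcal S_l\mathcal R\operatorname{Ad}(\iota)\le\tau\big(1+\beta\tau\delta+C_D\tau^2\delta^2\big)\mathcal S_{l-1},\tag{15}$$
$$\operatorname{Ad}(f_l^{{\rm out}\top})\,\mathcal R\operatorname{Ad}(\iota)\le\big(1+\tau\delta+C_D\tau^2\delta^2\big)\operatorname{Ad}(f_{l-1}^{{\rm out}\top}).\tag{16}$$

Term $k$ of $\mathcal S'$ is $\tau^{k+1}\delta^k$ times $\operatorname{Ad}$ of
$$\begin{pmatrix}0&V^\top\end{pmatrix}T[w_0]T[u_1]^{-1}T[w_1]\cdots T[u_k]^{-1}T[w_k]\begin{pmatrix}V\\0\end{pmatrix},$$
summed over basis vectors $w_i$ and averaged over $u_i\sim\nu_l$. The lower left block of the product is a sum of $2k+1$ terms, each containing one factor $V\Gamma^{l-1}[\cdot]V^\top$. For an orthogonal matrix $U$ on $\mathbb R^{N_0}$, $V^\top UV$ is a scalar of modulus at most one. The displayed matrix is therefore $\Gamma^{l-1}[z]$ for some $|z|\le2k+1$.

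For $k=0$, $z=w_0$. For $k=1$, the identity $\mathsf e^\top J[u]^{-1}J[w]\mathsf e=\langle u,w\rangle$ gives
$$z=\langle u,w_1\rangle w_0+\langle u,w_0\rangle w_1-\langle u,w_0\rangle\langle u,w_1\rangle u.$$
In a basis that contains $u$, one reads off
$$\sum_{w_0,w_1}zz^\top=2I-uu^\top,$$
whose $\nu_l$-average is $\beta I$. For $k\ge2$, use $\operatorname{Ad}(\Gamma^{l-1}[z])\le|z|^2\mathcal S_{l-1}$ and sum the bounds $\tau^{k+1}\delta^kD^{k+1}(2k+1)^2$. This proves (15).

In (16) only the upper left blocks enter. Term $k$ multiplies $f_{l-1}^{\rm out}$ by the scalar $\mathsf e^\top J[u_1]^{-1}J[w_1]\cdots J[u_k]^{-1}J[w_k]\mathsf e$. This scalar has modulus at most one and equals $\langle u_1,w_1\rangle$ for $k=1$. Summing proves (16).

**Step 4: the recursion.** Define, with values in $[0,\infty]$,
$$Z_l(\tau,\xi)=\sum_{k\ge0}f_l^{{\rm out}\top}\big[(\tau\mathcal G_l\mathcal S_l)^k(\xi\xi^\top)\big]f_l^{\rm out}.$$
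Grouping consecutive factors $\mathcal F_l$ gives
$$\sum_k(\tau\mathcal G_l\mathcal S_l)^k=\mathcal R+\mathcal R\operatorname{Ad}(\iota)\sum_k(\mathcal G_{l-1}\mathcal S')^k\,\tau\mathcal G_{l-1}\operatorname{Ad}(\iota'^\top)\mathcal S_l\mathcal R.$$
Composed on the right with $\operatorname{Ad}(\iota)$, this becomes $\mathcal R\operatorname{Ad}(\iota)\sum_k(\mathcal G_{l-1}\mathcal S')^k$.

Set $\tau_L=1$ and $\tau_{l-1}=\tau_l(1+\beta\tau_l\delta+C_D\tau_l^2\delta^2)$. Up to a local error $O(\delta^2)$, this is the Euler scheme for (1). Since $\beta\sigma\lambda<1$, the $\tau_l$ stay bounded as $L\to\infty$, so $D\tau_l\delta\le\frac12$ for large $L$. Also,
$$Z:=\prod_{l=1}^L\big(1+\tau_l\delta+C_D\tau_l^2\delta^2\big)\longrightarrow\exp\int_0^{\sigma\lambda}\frac{dt}{1-\beta t}=(1-\beta\sigma\lambda)^{-1/\beta}.\tag{17}$$

By (15), convergence of the operator series at $(l-1,\tau_{l-1})$ implies convergence at $(l,\tau_l)$. It converges at $l=0$ because $\mathcal G_0=0$. A completely positive map has norm equal to that of its value at $I$, so $\mathcal G_L\mathcal S_L$ has spectral radius below one.

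Let $\iota_*$ and $\iota_*'$ be the compositions of the $L$ embeddings. Iterating (15) and (16) gives
$$Z_L(1,\iota_*\xi_0)\le Z\,\langle\mathsf e,\xi_0\rangle^2\qquad(\xi_0\in\mathbb R^{N_0}).\tag{18}$$

**Step 5: extracting the subspace.** By (12), $\eta\Gamma(0)^{-1}\to\iota_*\iota_*'^\top$. Consider the $d\times N$ matrix $F_j=\eta(f^{\rm out}\otimes I)^\top G_{\cdot j}$. Lemma 1(b) and (18) give, for each fixed $f$,
$$\|F_jf\|^2\le Z\langle f^{\rm in},f\rangle^2+o_P(1).$$
Thus $F_j$ is within $o_P(1)$ of a matrix of rank one. Moreover, $\hat v=F_jf^{\rm in}=\hat Fe_j$ satisfies
$$\hat v_j=1+o_P(1),\qquad\|\hat v\|^2\le Z+o_P(1).\tag{19}$$

Block inversion gives $G=(0\oplus G')+G_{\cdot j}(I_N,\,-\hat H_{j,-j}G')$, with index $j$ listed first. The row $\hat H_{j,-j}$ is linear in the samples of source $j$, which are independent of $G'$. Conditionally on the other sources,
$$\mathbb E\|\hat H_{j,-j}G'\|_F^2\le\frac Cn\,\|\hat C'\|\,\|G'\|_F^2=O_P(1).$$
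Here $\hat C'$ is their pooled sample covariance, whose norm is $O_P(1)$ because $d\le n$.

It follows that $\hat F$ is the sum of a matrix of rank one, a matrix of norm $o_P(1)$, and a matrix $F'$ with $\|F'\|_4^4\le\eta^4\|G'\|_4^4$. By Lemma 1(a) and (10), this last quantity is $o_P(m)$. So the $m$-th singular value of $F'$ is $o_P(1)$, and hence so is the $(m+1)$-th singular value of $\hat F$. Therefore $\|(I-\hat\Pi)\hat v\|=o_P(1)$, and
$$\hat v_j\le\|\hat\Pi e_j\|\,\|\hat v\|+o_P(1).$$
With (19), this yields $\|\hat\Pi e_j\|^2\ge1/Z-o_P(1)$. Choose $L$ using (17). $\square$

## C Proof of Lemma 1

We replace population covariances by observations one at a time. We first treat $\hat H$.

**Step 1: interpolation.** Order the observations $s_1,\dots,s_n$ so that their environments $k(t)$ cycle through $1,\dots,K$. Put
$$H_t=M_*\otimes I+\frac1n\sum_{i\le t}\tilde c_{k(i)}\otimes s_is_i^\top+\frac1n\sum_{i>t}c_{k(i)}\otimes\Lambda_{k(i)}.$$
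Then $H_0=\bigoplus_a\Gamma(y_a)$ by (2), and $H_n=\hat H$. Define
$$g_t=n^{-1/2}H_t^{-1},\qquad v_t=\eta\sqrt n\,g_t(f\otimes e_j),\qquad z_t=\Big(\sum_a\mathbf p_a(k)(g_t)_{aa}-\sqrt n\,h_k\Big)_{k\le K}.$$
By (10) and (11), $\|g_0\|_F=O(1)$ and $\|g_0\|\to0$. Hence $\|g_0\|_4\to0$, $z_0\to0$, and $\|h_k\|\le C\sqrt{d/n}\to0$.

Fix large constants $R,R'$. Stop all processes when $\|g_t\|_F>R$, $\|v_t\|>R$ or $\|z_t\|>R'$, or after a bad step as defined below.

**Step 2: one observation.** Suppose that the process has not stopped at time $t$. Write $g=g_t$, $z=z_t$, $k=k(t+1)$, $s=s_{t+1}$, $U=I_N\otimes s$ and $A_k=c_k\otimes\Lambda_k$. The matrix $\bar g=n^{-1/2}(H_t-A_k/n)^{-1}$ exists for large $d$ and satisfies
$$\bar g=g+n^{-1/2}gA_k\bar g=g+n^{-1/2}\bar gA_kg.$$

The entries of $\chi=U^\top\bar gU-\sum_a\mathbf p_a(k)\bar g_{aa}$ are centred Gaussian quadratic forms. Their conditional moments are bounded, since $\|\bar g\|_F\le2R$. Call the step *bad* if $\|\chi\|>n^{1/4}$. By eighth moments, the probability of any bad step is $O(1/n)$.

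On a good step,
$$\hat h:=n^{-1/2}U^\top\bar gU=h_k+n^{-1/2}\big(z(k)+\chi+O(n^{-1/2})\big)=o(1).$$
The Woodbury formula gives
$$g_{t+1}=\bar g-n^{-1/2}\bar gU\,\tilde c_k(I+\hat h\tilde c_k)^{-1}U^\top\bar g.$$
By construction $\tilde c_k(I+h_k\tilde c_k)^{-1}=c_k$. Hence
$$\tilde c_k(I+\hat h\tilde c_k)^{-1}=c_k+n^{-1/2}\Theta,\qquad\|\Theta\|\le C(1+\|z\|+\|\chi\|).$$
On a bad step, define $g_{t+1}$ by the same formula with $\Theta=0$. In both cases,
$$\Delta:=g_{t+1}-g=n^{-1/2}g\,\Xi\,g+n^{-1}g\,\Psi\,g,\qquad\Xi=c_k\otimes(\Lambda_k-ss^\top).$$
Here $\Psi$ is a sum of boundedly many terms of the forms $A$, $AUc_kU^\top A'$ and $AU\Theta U^\top A'$. The matrices $A,A'$ are known at time $t$ and have bounded norm.

Let $\mathbb E_t$ denote conditional expectation, and let $W,W'$ be known at time $t$. For fixed $q$, Gaussian moments give $(\mathbb E_t\|WU\|_F^q)^{1/q}\le C\|W\|_F$. Hölder's inequality and the variance formula for quadratic forms then yield
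$$\mathbb E_t\Delta=n^{-1}g\bar\Psi g,\qquad\|\bar\Psi\|\le C(1+\|z\|),\tag{20}$$
$$\big(\mathbb E_t\|W\Delta W'\|_1^4\big)^{1/4}\le Cn^{-1/2}\|Wg\|_F\|gW'\|_F,\tag{21}$$
$$\mathbb E_t\langle W,g\Xi g\rangle^2\le C\|g^\top Wg^\top\|_F^2.\tag{22}$$
The $\Psi$-part of $\Delta$ satisfies (21) with $n^{-1}(1+\|z\|)$ in place of $n^{-1/2}$. For large $d$, these constants depend on $R$ but not on $R'$.

**Step 3: a priori bounds.** The increment of $z$ has norm at most $C\|\Delta\|_1$. By (20) and $\|g\bar\Psi g\|_1\le R^2\|\bar\Psi\|$, its conditional mean is $O((1+\|z\|)/n)$. With (21),
$$\mathbb E_t(1+\|z_{t+1}\|^2)\le(1+C/n)(1+\|z_t\|^2).$$
Stopping through $z$ therefore has probability at most $C(R)/R'^2$. From now on, constants may also depend on $R'$.

Expanding $\|(g+\Delta)^\top(g+\Delta)\|_F^2$ gives
$$\|g+\Delta\|_4^4\le\|g\|_4^4+4\langle gg^\top g,\Delta\rangle+8\|g^\top\Delta\|_F^2+2\|\Delta g^\top\|_F^2+2\|\Delta\|_F^4.$$
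By (20) and (21), the conditional mean is at most $(1+C/n)\|g\|_4^4+C/n^2$. Hence
$$\mathbb E\|g_t\|_4^4\le C\big(\|g_0\|_4^4+1/n\big).\tag{23}$$

For deterministic $W$, the same bounds give $\mathbb E_t\|Wg_{t+1}\|_F^2\le(1+C/n)\|Wg_t\|_F^2$, and likewise for $g_tW$. The increment of $Wv_t$ has conditional mean $O(\|Wg_t\|_F/n)$ and second moment $O(\|Wg_t\|_F^2/n)$. Consequently,
$$\mathbb E\|Wg_t\|_F^2+\mathbb E\|W(v_t-v_0)\|^2\le C\|Wg_0\|_F^2,\qquad\mathbb E\|g_tW\|_F^2\le C\|g_0W\|_F^2.\tag{24}$$

For $W=I\otimes e_je_j^\top$, the right sides are $O(1/(n\eta^2))$. So block $j$ of the stopped vector $v_n$ tends to $\xi$. For $W_0=I\otimes\operatorname{diag}(|y_a|)$, they are $O(d/n)$, and $W_0v_0=0$. Thus
$$\epsilon_t=\|g_t\|_4+\|W_0g_t\|_F+\|g_tW_0\|_F+\|W_0v_t\|+n^{-1/2}$$
satisfies $\sup_t\mathbb E\epsilon_t^2\to0$.

**Step 4: second moments.** Define
$$\mathcal X_t=\sum_{a,b}(g_t)_{ab}^{\otimes2},\qquad\mathcal V_t=\sum_a(v_t)_a^{\otimes2},\qquad\mathcal S^{(k)}=\mathbf p_j(k)^2\,c_k\otimes c_k.$$
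Orthonormality of the $\upsilon_\mu$ gives $\frac1K\sum_k\mathcal S^{(k)}=\mathcal S$. We claim that, before stopping,
$$\mathbb E_t(\mathcal X_{t+1}-\mathcal X_t)=\frac{\mathcal X_t\mathcal S^{(k)}\mathcal X_t+O(\epsilon_t)}n,\qquad\mathbb E_t(\mathcal V_{t+1}-\mathcal V_t)=\frac{\mathcal X_t\mathcal S^{(k)}\mathcal V_t+O(\epsilon_t)}n,\tag{25}$$
and that both increments have conditional variance $O(\epsilon_t^2/n)$.

The terms of $\mathcal X_{t+1}-\mathcal X_t$ that are linear in $\Delta$ have entries $\langle W,\Delta\rangle$ with $\|W\|_F\le C$. Those of $\mathcal V_{t+1}-\mathcal V_t$ have entries $\langle w,v_{t+1}-v_t\rangle$ with $\|w\|\le C$. Since $\|g\|\le\epsilon_t$, (20)–(22) bound their means by $C\epsilon_t/n$ and their variances by $C\epsilon_t^2/n$.

By (21), the quadratic terms have variance $O(n^{-2})$. Dropping $\Psi$ changes their means by $O(n^{-3/2})$. Wick's formula gives
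$$\mathbb E_t\sum_{a,b}(g\Xi g)_{ab}^{\otimes2}=\sum_{a,b,i,i'}\mathbf p_i(k)\mathbf p_{i'}(k)\Big[(g_{ai}c_kg_{i'b})^{\otimes2}+(g_{ai}c_kg_{i'b})\otimes(g_{ai'}c_kg_{ib})\Big].$$
Since $\mathbf p_i(k)=\mathbf p_j(k)+O(|y_i|)$, the first sum is $\mathcal X_t\mathcal S^{(k)}\mathcal X_t+O(\|gW_0\|_F+\|W_0g\|_F)$. Each entry of the second is a bounded combination of traces $\operatorname{tr}(X_1\Lambda_kX_2X_3^\top\Lambda_kX_4^\top)$, where the $X_i$ are $d\times d$ submatrices of $g$. It is therefore $O(\|g\|_4^4)$.

For $\mathcal V_t$, replace $g_{i'b}$ and $g_{ib}$ by the blocks $i'$ and $i$ of $v_t$. The first sum becomes $\mathcal X_t\mathcal S^{(k)}\mathcal V_t+O(\epsilon_t)$, and the second is $O(\|g\|^2\|v_t\|^2)$. This proves the claim.

**Step 5: conclusion.** The equations $\mathcal X'=\mathcal X\mathcal S\mathcal X$ and $\mathcal V'=\mathcal X\mathcal S\mathcal V$, started at $\mathcal G$ and $\xi^{\otimes2}$, have solutions
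$$\mathcal X(\theta)=(1-\theta\mathcal{GS})^{-1}\mathcal G,\qquad\mathcal V(\theta)=(1-\theta\mathcal{GS})^{-1}\xi^{\otimes2}.$$
These are smooth on $[0,1]$ by the spectral radius assumption. Because the environments cycle, they satisfy the summed form of (25) up to $O(1/n)$.

The accumulated errors in (25) are $o_P(1)$. By Doob's inequality, so are the martingale parts, uniformly in $t$. Gronwall's inequality now gives
$$\mathcal X_t-\mathcal X(t/n)=o_P(1),\qquad\mathcal V_t-\mathcal V(t/n)=o_P(1),$$
uniformly up to and including the stopping time.

The quantities $\|g_t\|_F^2$ and $\|v_t\|^2$ are fixed linear functions of $\mathcal X_t$ and $\mathcal V_t$. Choose $R^2$ larger than their maxima along the deterministic solution. Stopping through $R$ then has vanishing probability. Letting $d\to\infty$ and then $R'\to\infty$ proves invertibility and (b).

For $\hat H'$, repeat the argument without source $j$ and without $v_t$. Now $z_0=0$, and the limit $\mathcal G$ is unchanged because $n\eta^2\to\infty$. This gives $\|G'\|_F^2=O_P(n)$. Finally, (M1) implies $\sum_{a\ne j}(|y_a|+\eta)^{-4}\le Cd\eta^{-2}$, so (23) gives the second bound in (a). $\square$

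## D Proofs of Propositions 1 and 2

**Proposition 1.** On the signature plane, the map $\mathbf p_a\mapsto y_a$ multiplies areas by $\|\mathbf p_j\|/(3\sqrt3\,\mathbf p_j(1)\mathbf p_j(2)\mathbf p_j(3))$. The points $y_a$ therefore have asymptotic density $d\kappa/\pi$ near the origin.

For lattices, (M1) follows by packing. By (3), the sum in (M2) may be restricted to the annulus $d^{-\sigma/2}\log d\le|y|\le1/\log d$. The mesh is $O(d^{-1/2})$, so up to relative error $o(1)$ this sum is the integral over the annulus,
$$\frac{d\kappa}\pi\int\frac{yy^\top}{|y|^4}\,dy=(1+o(1))\,\frac{\kappa\sigma}2\,d\log d\;I_2.$$

For random signatures, the restricted sum has the same asymptotic mean, and its entries have variance $O(d^{1+\sigma})$. It therefore converges in probability after normalisation, uniformly in $\sigma$ by monotonicity.

To obtain (M1), we use Daniels' inequality (1945). It states that the empirical distribution function $\hat{\mathsf F}$ of an i.i.d. sample from a continuous $\mathsf F$ satisfies $\mathbb P(\sup\hat{\mathsf F}/\mathsf F>A)\le1/A$. Since $\mathbb P(|y_a|\le r)\le Cr^2$, (M1) holds with $C_0=CA$ except with probability $1/A$. There are thus events of probability at least $1-1/A-o(1)$ on which every sequence of configurations is marginal. Apply Corollary 1 and let $A\to\infty$. $\square$

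**Proposition 2(a).** Take $m=1$. In Step 4 of Appendix A, replace the average over directions by the inequality $2I-uu^\top\succeq I$. This gives (9) with $\beta=1$.

In Appendix B, pass to a subsequence on which band $l$ has limiting energy $\delta_l$. By (3), $\delta_l\le C/L$ with $C$ independent of $L$, and $\sum_l\delta_l=\lambda$. The inequality $2I-uu^\top\preceq2I$ gives (15) with $\beta=2$, while (16) does not use isotropy. The Euler scheme with steps $\delta_l$ then gives (17) with $\beta=2$. $\square$

**Proposition 2(b).** In Appendix A, take $m=1$ and allow paths through all sources. The matrix on the left of (6) is at most $B^4nI$. So (7) holds with $\pi_\gamma=(B^4n)^{-l}\|\phi_\gamma\|^2$. Let $\Phi_l$ be the total weight of the paths of length $l$ from $j$.

Insert any $b\notin\gamma'$ directly after $j$. By (8),
$$\|\phi_{\gamma'}\|/|y_b|\le\|\phi_\gamma\|+\|\phi_{\gamma\setminus j}\|/|y_b|.$$
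Since $n\min_{b\ne j}|y_b|^2\to\infty$, the last terms have total weight $o(1)$. For the same reason, excluding the vertices of $\gamma'$ changes $n^{-1}\sum_b|y_b|^{-2}$ by $o(1)$. As $\sum_{b\ne j}|y_b|^{-2}\ge E_j/B^2$, Minkowski's inequality gives
$$\Phi_l\ge\min\{1,E_j/(B^6n)\}\,\Phi_{l-1}-o(1).$$
Summing this geometric series as in Step 5 of Appendix A proves the claim. $\square$
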